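# Resynchronizing PASSCoDe-Wild: A Sharp Threshold at One Lost Write in Three

Claude

*Autonomous unpublished manuscript*

## Abstract

PASSCoDe-Wild runs stochastic dual coordinate descent on several threads without locks or atomic operations. Some writes to the shared primal vector are lost, and Hsieh, Yu and Dhillon showed that a limit of the method solves a problem with a perturbed regularizer. The natural way to remove this backward error is to recompute the primal vector from the dual variables from time to time. In this paper, we determine when this repair works, for schedules that are independent of the sampled instances. Let $p$ be the fraction of lost writes. For every $p>1/3$, we construct perfectly conditioned ridge regression problems on which the repaired method diverges exponentially in expectation. With high probability, each repair multiplies the squared error by at least nearly $p(1+p)/(1-p)^2$. Two threads suffice. For every $p<1/3$, we prove that repairing at random times gives convergence to the exact optimum for all convex losses under moderate delays, at the serial linear rate under quadratic growth. If only a fraction $\theta$ of the correction is applied, the threshold becomes exactly $(2-\theta)/(2+\theta)$.

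## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be training instances, forming the rows of a matrix $X$, and let $\ell_1,\dots,\ell_n$ be closed proper convex losses. We consider the problem

$$\min_w\ P(w):=\tfrac12\|w\|^2+\sum_{i=1}^n\ell_i(w^\top x_i)\tag{1}$$

and its dual

$$\min_\alpha\ D(\alpha):=\tfrac12\|X^\top\alpha\|^2+\sum_{i=1}^n h_i(\alpha_i),\qquad h_i(s):=\ell_i^*(-s).\tag{2}$$

We assume that (2) has a minimizer $\alpha^*$, so that $w^*=X^\top\alpha^*$ solves (1). We write $G(\alpha)=D(\alpha)-D(\alpha^*)$.

Dual coordinate descent (DCD) has cheap iterations because it keeps $w=X^\top\alpha$ in memory. The PASSCoDe algorithms of Hsieh et al. (2015) share this vector among threads. In the fastest version, PASSCoDe-Wild, threads may overwrite each other's additions, so a discrepancy

$$\epsilon=X^\top\alpha-w$$

builds up. Hsieh et al. prove that if the method converges, its limit minimizes (1) with the regularizer replaced by $\frac12\|w+\epsilon\|^2$. They give no bound on $\epsilon$.

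In numerical linear algebra, a solver with a small backward error is made accurate by iterative refinement: recompute the residual and solve again. The counterpart here is to reset $w\leftarrow X^\top\alpha$ and continue. We call this step *resynchronization*. It costs one pass over the data and sets $\epsilon$ to zero. Can it turn the backward error guarantee into convergence to the true optimum?

The answer depends on the fraction $p$ of lost writes through the quantity

$$\rho(p)=\frac{p(1+p)}{(1-p)^2},$$

which equals $1$ at $p=1/3$. Our contributions are as follows.

- Without delays, we show that $\frac12E\|\epsilon\|^2\le\rho(p)\,G(\alpha^0)$ at the limit of PASSCoDe-Wild, on every problem. The constant is best possible (Theorem 1).
- For $p>1/3$, we construct problems on which resynchronization causes exponential divergence (Theorem 2). The same data defeat every schedule in our model with that loss rate, for both fixed and random periods.
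- For $p<1/3$, we prove that resynchronization at random times converges to the optimum, with stale reads and feature-dependent loss rates (Theorem 3). Neither the threshold nor the period depends on the losses or on the strong convexity of the dual.
- We find the exact threshold for damped resynchronization. In particular, enough damping repairs any common loss rate $p<1$ (Theorems 2 and 4).

## 2 Related Work

**Asynchronous Coordinate Descent.** Liu and Wright (2015) analyze coordinate descent with inconsistent reads, and Cheung et al. (2018a,b) give matching bounds on the parallelism that permits linear speedup. No write is lost in these models. Zhang and Hsieh (2016) report that PASSCoDe can diverge with many threads, attribute this mainly to delay, and propose a remedy. Our divergence occurs with delay one and arbitrarily large $n$.

**Lost Writes.** Parnell et al. (2017) observe that the duality gap of PASSCoDe-Wild does not tend to zero, and Ioannou et al. (2018) observe that unprotected updates behave badly on dense data. Zhao and Li (2016) and Zhao et al. (2017) describe overwriting by random diagonal $0/1$ matrices, and we adopt their description. They prove convergence of primal methods on smooth objectives for any loss rate below one. Those methods have no primal-dual relation to preserve.

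**Resynchronization and Iterative Refinement.** Occasional recomputation of $w$ in asynchronous DCD was proposed by Tran et al. (2015), for an implementation with atomic additions. It is related to iterative refinement (Wilkinson, 1963) and to residual replacement in Krylov methods, where careless replacement is known to harm convergence (van der Vorst and Ye, 2000). Dereziński et al. (2026) show that refinement stabilizes randomized Kaczmarz when the unit roundoff is small compared with an inverse squared condition number. To our knowledge, no earlier work determines which loss rates can be repaired, or shows that repairing lost writes can cause divergence.

**Proof Techniques.** Adding the squared distance to the objective in a potential for coordinate descent goes back to Nesterov (2012) and Lu and Xiao (2015). We treat stale reads as perturbations, following Mania et al. (2017), and use geometric phase lengths as Lei and Jordan (2017) do.

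## 3 Algorithms

### 3.1 PASSCoDe-Wild

We assume $\|x_i\|=1$. For nonzero instances this loses no generality, since a scale factor can be moved into $\ell_i$ without changing the sequence of primal vectors. The coordinate step is

$$\delta_i(w,\alpha)=\arg\min_\delta\ \tfrac12\|w+\delta x_i\|^2+h_i(\alpha_i+\delta)=\operatorname{prox}_{h_i}(\alpha_i-x_i^\top w)-\alpha_i.\tag{3}$$

> **Algorithm 1: PASSCoDe-Wild** (Hsieh et al., 2015). Every thread repeats:
> 1. Draw $i$ uniformly at random.
> 2. Read $w$, compute $\delta=\delta_i(w,\alpha)$, and add $\delta$ to $\alpha_i$.
> 3. For each feature $k$, load $w_k$, add $\delta X_{ik}$, and store the result.

If two threads load $w_k$ in step 3 before either stores it, one addition is lost.

### 3.2 Resynchronization

> **Algorithm 2: Resynchronized PASSCoDe-Wild.** Given $\alpha$ with $D(\alpha)<\infty$, $w=X^\top\alpha$, and $\theta\in(0,1]$, repeat the following *phase*:
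> 1. Choose a length $T$ and run Algorithm 1 for $T$ updates.
> 2. Set $w\leftarrow w+\theta(X^\top\alpha-w)$.

Plain resynchronization is the case $\theta=1$. A superscript $(j)$ marks the state after $j$ phases.

### 3.3 Implementation Details

**Cost.** Step 2 takes one pass over the data. It can be split among threads by feature, so it has no conflicts.

**Phase Length.** Updates are grouped into consecutive *blocks* of $\tau+1$, where $\tau$ is the delay bound introduced below. A phase consists of whole blocks. With *fixed phases*, $T=Kn$. With *geometric phases*, the phase ends before each block with a constant probability, chosen so that $E\,T=Kn$. In both cases $K$ is the mean number of epochs in a phase.

## 4 Convergence Analysis

Number the updates of a phase $t=0,1,\dots$. Update $t$ draws $i(t)$, reads a vector $\hat w^t$, and computes $\delta_t=\delta_{i(t)}(\hat w^t,\alpha^t)$. Then

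$$\alpha^{t+1}=\alpha^t+\delta_te_{i(t)},\qquad w^{t+1}=w^t+\delta_tB_tx_{i(t)},\qquad \hat w^t=w^t+\sum_{s=t-\tau}^{t-1}\delta_s(B_{t,s}-B_s)x_{i(s)},$$

where terms with $s<0$ vanish. The matrices are diagonal with entries in $\{0,1\}$. The matrix $B_t$ marks the writes of update $t$ that survive, and $B_{t,s}$ marks the writes of update $s$ that update $t$ sees. Together they form the *schedule*. As in Hsieh et al. (2015), only $w$ is subject to conflicts.

The following assumptions hold in every phase, conditionally on the earlier phases.

**Assumption 1.** The indices are i.i.d. uniform. The index sequence, the schedule and $T$ are independent.

**Assumption 2.** There are *loss rates* $p_k\in[0,1)$, the same in every phase, such that with $q_k=1-p_k$ and $Q=\operatorname{diag}(q_k)$, every block start $m$ satisfies

$$\Big\|\,E\Big[\frac1{\tau+1}\sum_{t=m}^{m+\tau}B_t\ \Big|\ \text{schedule of the updates before }m\Big]-Q\,\Big\|\le\eta .$$

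Losses may be arbitrarily correlated across features and within a block, and may be deterministic. If all $p_k$ equal $p$, we call $p$ the *common rate* and put $q=1-p$.

For example, let two threads work in rounds on dense data. Both read $w$ and then both write, colliding on each feature with probability $2p$. This schedule has $\tau=1$, $\eta=0$ and common rate $p$, for any $p\le1/2$.

We measure the effect of delay and uneven losses by

$$\xi=\sqrt K\Big(\frac{\tau\Lambda}{\sqrt n}+\eta\sqrt\Lambda\Big),\qquad \Lambda=\|X\|_2^2\ge1.$$

We also use the error vectors

$$u=w-w^*,\qquad v=X^\top\alpha-w^*=u+\epsilon,\qquad z=u-Qv.$$

They satisfy $G(\alpha)\ge\frac12\|v\|^2$. The supporting propositions and the longer proofs are in the Appendix.

### 4.1 The Size of the Backward Error

We begin with Algorithm 1 alone. Like Hsieh et al., we assume here that it converges.

**Theorem 1.** *Let $\tau=\eta=0$, with common rate $p\in(0,1)$. Suppose Algorithm 1 starts with $w^0=X^\top\alpha^0$ and converges almost surely. Then its limit $(\alpha,w)$ satisfies*

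$$E\,G(\alpha)\le E\,[P(w)+D(\alpha)]=\tfrac12E\|\epsilon\|^2\le\rho(p)\,G(\alpha^0).$$

*The constant $\rho(p)$ in the last inequality cannot be reduced, even for the hinge loss.*

*Proof.* Every index is drawn infinitely often and (3) is continuous, so $-x_i^\top w\in\partial h_i(\alpha_i)$ for all $i$ at the limit. Fenchel's equality gives $P(w)+D(\alpha)=\frac12\|\epsilon\|^2$, and weak duality gives the first inequality. Monotonicity of $\partial h_i$ gives $u^\top v\le0$, hence $u^\top\epsilon\le0$, at the limit.

Let $H=G-\frac12\|v\|^2\ge0$. By Proposition 1 with $\beta=0$ and $\nu=1/(pq)$,

$$V=\frac{\|u\|^2}{2q}+\frac{\|z\|^2}{2pq}+H=\frac{1+p}{2q}\|u\|^2-u^\top\epsilon+\frac q{2p}\|\epsilon\|^2+H$$

is a nonnegative supermartingale. Initially $V\le\frac{1+p}qG(\alpha^0)$, and $\liminf V^t\ge\frac q{2p}\|\epsilon\|^2$. Fatou's lemma proves the bound.

For sharpness, take $X=I$, $\alpha^0=0$ and $\ell_i(s)=C\max(1-s,0)$ with an integer $C\ge1$. Then $G(0)=n/2$. Each visit to $i$ raises $\alpha_i$ by one, until a write survives or $\alpha_i=C$. With independent losses, $\epsilon_i=\min(Z_i,C)$, where $\Pr(Z_i=j)=p^jq$ for $j\ge0$. Since $EZ_i^2=\rho(p)$, letting $C\to\infty$ completes the proof. ∎

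### 4.2 Divergence above the Threshold

The example just given exhibits the constant $\rho(p)$, but its coordinates are decoupled, and each is solved exactly after one loss-free write at the start of a phase. We need data on which the growth is typical. We use a union of incoherent orthonormal bases.

**Lemma 1.** *For every integer $L\ge2$ and all large $d$, there are $n=Ld$ unit vectors with no zero entries such that*

$$X^\top X=LI,\qquad X\mathbf 1=\mathbf 1,\qquad \sum_i(x_i^\top y)^4\le3\|y\|^4\quad\text{for all }y.\tag{4}$$

*Proof.* Take the columns of $L$ independent matrices, each Haar distributed on the orthogonal matrices that fix $\mathbf 1$. The first two identities hold, and almost surely no entry is zero. Two columns of different matrices have inner product $1/d+(1-1/d)s$, where $s$ is the inner product of two independent uniform unit vectors in $\mathbf 1^\perp$. Its absolute value exceeds $L^{-2}$ with probability $e^{-\Omega(d)}$. By a union bound, we may assume $|x_i^\top x_j|\le L^{-2}$ for all $i\ne j$.

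For a unit vector $y$, the numbers $(x_i^\top y)^2$ sum to $L$. Those that are at most $1/L$ contribute at most $1$ to the sum of fourth powers. There are at most $L^2$ others. Their Gram matrix has norm at most $2$ by Gershgorin's theorem, so they contribute at most $2$. ∎

On these data we take the squared loss $\ell_i(s)=(s-1)^2/(2\gamma)$, so that $h_i(s)=-s+\gamma s^2/2$. We allow $\gamma=0$, where the loss is the constraint $s=1$. For $\gamma>0$ the primal Hessian is a multiple of the identity. The point $\alpha^*=\mathbf 1/(L+\gamma)$ is optimal. With $a=\alpha-\alpha^*$ and $\hat u^t=\hat w^t-w^*$, the step is

$$\delta_t=-\frac{x_{i(t)}^\top\hat u^t+\gamma a^t_{i(t)}}{1+\gamma}.\tag{5}$$

The key fact is that a phase drives $u$ almost to zero while nearly conserving $\|z\|^2+p\|u\|^2$, whatever the schedule.

**Lemma 2.** *Take data satisfying (4) with $d\ge L$, let $\gamma=0$, and let the schedule have common rate $p\in(0,1)$. Run a phase of length $T=Kn$ from any state with $\|u^0\|^2+\|v^0\|^2\le1$. Then for $0<\lambda\le1$,*

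$$\Pr\Big(\|u^T\|^2+\big|\,\|z^T\|^2-\|z^0\|^2-p\|u^0\|^2\big|>\lambda\Big)\le\frac{C_0}\lambda\Big(\frac1{\sqrt L}+\frac1{KL}+\xi\Big),$$

*where $C_0$ depends only on $p$ and $\tau$.*

The proof is in Appendix A.2. After plain resynchronization, $u^0=v^0$ and $z^0=pv^0$. Since $qv^T=u^T-z^T$, the lemma gives

$$\|v^T\|^2\approx\Big(\frac{p^2}{q^2}+\frac p{q^2}\Big)\|v^0\|^2=\rho(p)\|v^0\|^2 .$$

The first term is an overshoot: the dual variables must move $1/q$ times as far as they would without losses. Alone, it would put the threshold at $1/2$. The second term is the noise left by the lost writes, which lowers the threshold to $1/3$.

With damping, $u^0\approx\theta v^0$ and the factor becomes

$$\rho_\theta(p)=\frac{(\theta-q)^2+p\theta^2}{q^2}=1+\frac{\theta\,(\theta(1+p)-2q)}{q^2}.\tag{6}$$

It exceeds $1$ exactly when $p>\frac{2-\theta}{2+\theta}$.

**Theorem 2.** *Fix $\theta\in(0,1]$, $p\in(\frac{2-\theta}{2+\theta},1)$, a growth factor $r\in(1,\rho_\theta(p))$, a failure probability $\omega\in(0,1)$, a delay $\tau$, and $K_0>0$. There are $L$ and $c>0$ such that, for all large $d$, the data of Lemma 1 have the following property.*

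*Let the schedule have common rate $p$, and use fixed or geometric phases with $K\ge K_0$ and $\xi\le c$. Then for all sufficiently small $\gamma\ge0$, Algorithm 2 started at $\alpha=0$ satisfies*

$$\Pr\big(\|v^{(j)}\|^2\ge r^j\|v^{(0)}\|^2\text{ for all }j\le N\big)\ge(1-\omega)^N\qquad\text{for every }N.\tag{7}$$

*In particular, if $(1-\omega)r>1$, then $E\,G(\alpha^{(j)})\to\infty$ exponentially. For the hinge loss with $C\ge1$ and any given $N$, the inequality in (7) holds from nonoptimal starting points arbitrarily close to an optimum.*

*Proof.* Fix $r'\in(r,\rho_\theta(p))$ and a small $\kappa\in(0,1)$. Call a state *aligned* if $\|u-\theta'v\|\le\kappa\|v\|$ for some $\theta'\in\{\theta,1\}$. By (6), $\rho_1(p)\ge\rho_\theta(p)$. Hence an aligned state has $\|u\|\le2\|v\|$ and

$$\|z\|^2+p\|u\|^2\ge\big(q^2\rho_\theta(p)-O(\kappa)\big)\|v\|^2 .$$

Choose $\kappa$ so that the coefficient exceeds $q^2r'$.

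*The case $\gamma=0$.* For large $n$, the length $T$ lies between $\omega Kn/8$ and $T_{\max}:=8Kn/\omega$ with probability at least $1-\omega/2$. Condition on such a $T$ and apply Lemma 2, rescaling the state by linearity. If $L$ is large and $c$ is small, a phase from any aligned state satisfies

$$T\le T_{\max},\qquad \|v^T\|^2\ge r'\|v^0\|^2,\qquad \|u^T\|\le\tfrac\kappa2\|v^0\|\tag{8}$$

with probability at least $1-\omega$. After resynchronization, $u-\theta v=(1-\theta)u^T$, so the state is aligned again. The initial state is aligned, and (7) follows by induction.

*The case $\gamma>0$.* A phase of length at most $T_{\max}$ has finitely many possible index sequences and schedules. For each, (5) makes $(a^T,u^T)$ a linear function of $(a^0,u^0)$, with coefficients continuous in $\gamma$. At $\gamma=0$, the difference $a^T-a^0$ depends on $u^0$ alone. It therefore has norm at most $M_0\|v^0\|$ on aligned states, for some finite $M_0$.

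Choose $M\ge1$ with $M+M_0+1\le\sqrt r\,M$. Consider aligned states that also satisfy $\|a\|\le M\|v\|$. The initial state is one, since there $\|a\|=\|v\|/\sqrt L$. On these states, passing from $\gamma=0$ to a small $\gamma$ changes the output by $o(1)\|v^0\|$, uniformly. On the event that the $\gamma=0$ phase satisfies (8), we thus have

$$\|v^T\|^2\ge r\|v^0\|^2,\qquad\|u^T\|\le\kappa\|v^T\|,\qquad\|a^T\|\le(M+M_0+1)\|v^0\|\le M\|v^T\|.$$

The same induction gives (7). The claim about $E\,G$ follows from $G\ge\frac12\|v\|^2$ and $v^{(0)}=-w^*\ne0$.

*Hinge loss.* Here $h_i(s)=-s$ on $[0,C]$, and $\alpha^*=\mathbf 1/L$ is an interior optimum. Start at $(1-s)\alpha^*$. Until a step is clipped, the errors are $s$ times those of the $\gamma=0$ run from $\alpha=0$. For small $s>0$, no step is clipped during $N$ phases of length at most $T_{\max}$. ∎

For two threads that always collide, $p=1/2$, and the squared error roughly triples in each phase. The growth is caused by the repair. Indeed, with $\gamma=\tau=\eta=0$ and no resynchronization, identity (9) gives $E\|w^t-w^*\|^2=(1-q/d)^t\|w^*\|^2$ on the same data.

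### 4.3 Linear Convergence below the Threshold

Let $\operatorname{dist}(\alpha)$ be the distance from $\alpha$ to the set of dual optima. We say that $D$ has *quadratic growth* $\mu>0$ if $G(\alpha)\ge\frac\mu2\operatorname{dist}(\alpha)^2$ for all $\alpha$. This holds for smooth losses, whose duals are strongly convex. It also holds for the hinge loss, by Hoffman's bound (see Wang and Lin, 2014). Put $G_0=G(\alpha^{(0)})+\operatorname{dist}(\alpha^{(0)})^2/K$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose $p:=\max_kp_k<1/3$, and put $c_p=c\,(1-3p)$. Run Algorithm 2 with $\theta=1$ and geometric phases, where $1/K+\xi\le c_p$. Then*

$$\sum_{j\ge1}E\,G(\alpha^{(j)})\le G_0/c_p ,$$

*so $G(\alpha^{(j)})\to0$ almost surely. If $D$ has quadratic growth $\mu$, then*

$$E\,G(\alpha^{(j)})\le\big(1+c_p\min\{1,K\mu\}\big)^{-j}\,G_0/c_p .$$

For fixed $p<1/3$, we may take $K$ constant. The bound then halves every $O(1+1/\mu)$ passes over the data, including the cost of resynchronization. This is the order of the standard bound for serial DCD.

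The data of Theorem 2 have $\Lambda=L$, independent of $n$. For fixed $K$ and $\eta=0$, they have $\xi\to0$ as $n\to\infty$. Thus no smallness condition on $1/K+\xi$ can extend Theorem 3 beyond $1/3$.

**Theorem 4.** *Let the schedule have common rate $p\in(0,1)$, and let $\theta\in(0,1]$. Suppose that either*

*(a) the phases are geometric and $p<\frac{2-\theta}{2+\theta}$, or*

*(b) the phases are fixed, $\tau=\eta=0$, and $8p<(2-\theta)(1+p)^2$.*

*Then there is $c_{p,\theta}>0$, depending only on $p$ and $\theta$, such that the conclusions of Theorem 3 hold with $c_{p,\theta}$ in place of $c_p$ whenever $1/K+\xi\le c_{p,\theta}$.*

Part (a) matches Theorem 2 for every $\theta$. For instance, $\theta=1/2$ repairs all the two-thread schedules described above. Part (b) shows that plain resynchronization with a fixed period works for $p<3-2\sqrt2\approx0.17$.

## 5 Conclusions

We have determined how far resynchronization can improve the backward error guarantee of PASSCoDe-Wild. At random times, it yields the exact optimum if fewer than one third of the writes are lost. If more are lost, it can make the method diverge. Damping moves the threshold to $(2-\theta)/(2+\theta)$.

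Three limitations remain. Our model excludes conflicts that depend on the sampled instances, which can arise on sparse data. Theorem 2 proves divergence in expectation, and growth with high probability over any prescribed number of phases, but not almost sure divergence. For fixed phases with $\theta=1$, we only locate the threshold between $3-2\sqrt2$ and $1/3$, and only without delays.

## Appendix A: Proofs

### A.1 Notations and Propositions

#### A.1.1 Notations

- Fix an optimum $\alpha^*$. Put $a=\alpha-\alpha^*$, $\hat u^t=\hat w^t-w^*$ and $\Xi_t=B_t-Q$.
- Let $H_i(s)=h_i(s)-h_i(\alpha_i^*)+(s-\alpha_i^*)\,x_i^\top w^*$ and $H=\sum_iH_i(\alpha_i)$. Optimality gives $H_i\ge0$, and $G=\frac12\|v\|^2+H$.
- Let $t'$ be the start of the block containing $t$, and let $A_t=\sum_{s=t-\tau}^{t-1}|\delta_s|$. Each of $\alpha,u,v,z$ moves by at most $A_t$ between times $t'$ and $t$. Also $\|\hat u^t-u^t\|\le A_t$ and $\|\hat u^t-u^{t'}\|\le A_t$.
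- $E_t$ is expectation given the whole schedule and the indices before $t$. For a block start $m$, $\mathcal F_m$ is generated by the indices and the schedule before $m$. By independence, Assumption 2 also holds given $\mathcal F_m$.
- For parameters $\beta\ge0$ and $\nu>0$, put $b=\beta K$, $\chi=1-\nu\max_kp_kq_k$, and
$$U=\tfrac12u^\top Q^{-1}u,\qquad V=(1+\beta)(U+H)+\tfrac\beta2\|a\|^2+\tfrac\nu2\|z\|^2 .$$

#### A.1.2 Propositions

**Proposition 1.** *Let $\Delta$ denote the change in one update, with index $i$, instance $x=x_i$ and step $\delta$. Then*

$$\Delta U=\delta x^\top u+\tfrac12\delta^2+\delta x^\top\Xi Q^{-1}u+\tfrac12\delta^2x^\top\Xi Q^{-1}x,\tag{9}$$

$$\Delta\|z\|^2=\delta^2x^\top Q(I-Q)x+2\delta x^\top\Xi z+\delta^2x^\top\Xi(I-2Q)x.\tag{10}$$

*With $y=(1+\beta)Q^{-1}u+\nu z$ and $\Omega=\frac12[(1+\beta)Q^{-1}+\nu(I-2Q)]$,*

$$\Delta V\le-\tfrac\chi2\delta^2-\beta\big(a_ix^\top\hat u+H_i(\alpha_i)\big)+(1+\beta)\,\delta x^\top(u-\hat u)+\delta x^\top\Xi y+\delta^2x^\top\Xi\Omega x.\tag{11}$$

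*Proof.* We have $\Delta u=\delta Bx$ and $\Delta z=\delta\Xi x$. Since $B^2=B$, we get $BQ^{-1}B=I+\Xi Q^{-1}$ and $\Xi^2=Q(I-Q)+\Xi(I-2Q)$. This proves (9) and (10).

By (3), $-(x^\top\hat u+\delta)\in\partial H_i(\alpha_i+\delta)$. The subgradient inequality, evaluated at $\alpha_i$ and at $\alpha_i^*$, gives

$$\Delta H\le-\delta x^\top\hat u-\delta^2,\qquad \Delta H+\tfrac12\Delta\|a\|^2\le-a_ix^\top\hat u-H_i(\alpha_i)-\delta x^\top\hat u-\tfrac12\delta^2 .$$

Add the first inequality, $\beta$ times the second, $1+\beta$ times (9), and $\nu/2$ times (10). ∎

**Proposition 2.** *Resynchronization changes $V$ to $V^+=V+b\,u^\top v-\sum_k\Gamma_k$, where $f_k=(1+\beta)/q_k$ and*

$$\Gamma_k=b\,v_k^2-\big(b+\theta(f_k+\nu p_k)\big)v_k\epsilon_k+\tfrac12\theta(2-\theta)(f_k+\nu)\,\epsilon_k^2 .$$

*Proof.* The part of $V$ that depends on $w$ is $\frac12\sum_k[f_k(v_k-\epsilon_k)^2+\nu(p_kv_k-\epsilon_k)^2]$. Replace $\epsilon$ by $(1-\theta)\epsilon$, expand, and use $u=v-\epsilon$. ∎

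**Proposition 3.** *Consider a geometric phase with $K\ge1$, $\xi\le1/2$ and $\beta\le1$. Suppose $\chi>0$ and, as quadratic forms, $\Gamma_k\ge c_1(u_k^2+v_k^2)$ for all $k$, where $c_1>0$. There is $C_1$, depending only on upper bounds for $\nu$ and $\|Q^{-1}\|$, such that $C_1\xi\le\frac12\min\{\chi,c_1\}$ implies*

$$E\,V^++c_2\,E\big[\|u^T\|^2+\|v^T\|^2+H^T\big]\le V^0,\qquad c_2=\tfrac12\min\{c_1,b\}.\tag{12}$$

*Proof.* Imagine the updates continuing past $T$. Fix a block start $m$, and for a sequence $\phi_t$ write

$$\langle\phi\rangle=\sum_{t<m}\Pr(T>t)\,E\,\phi_t .$$

The weights are nonincreasing and constant on blocks. Since $T$ is geometric, the weights of the block starting at $s$ sum to $Kn\Pr(T=s)$. Hence every function $\phi$ of the state satisfies

$$\langle\phi^{t'}\rangle=Kn\,E[\phi^T;\,T<m].\tag{13}$$

Put $S=\langle\delta_t^2\rangle$ and $Y=E[\|u^T\|^2+\|v^T\|^2;\,T<m]$. Both are finite. Monotonicity of the weights gives $\langle A_t^2\rangle\le\tau^2S$. Independence of $T$ gives $E\,V^{\min(T,m)}-V^0=\langle\Delta V\rangle$. We now bound the last four terms of (11), using Cauchy–Schwarz for $\langle\cdot\rangle$.

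*Drift term.* We have $E_t[a_ix^\top\hat u+H_i(\alpha_i)]=\frac1n\big((\hat u^t)^\top v^t+H^t\big)$. A given index is drawn between $t'$ and $t$ with probability at most $\tau/n\le\frac12$, so $E\,H^t\ge\frac12E\,H^{t'}$. Moreover,

$$\big|(\hat u^t)^\top v^t-(u^{t'})^\top v^{t'}\big|\le A_t\big(\|u^{t'}\|+\|v^{t'}\|\big)+A_t^2 .$$

By (13), the term contributes at most

$$-b\,E\big[(u^T)^\top v^T+\tfrac12H^T;\,T<m\big]+O(\xi)(S+Y).$$

*Stale reads.* Since $E_t\big(x^\top(u-\hat u)\big)^2\le\Lambda A_t^2/n$, we have $\langle|\delta x^\top(u-\hat u)|\rangle\le\tau\sqrt{\Lambda/n}\,S\le\xi S$.

*First loss term.* Define $g,\tilde g\in\mathbb R^n$ by $g_i=\delta_i(\hat w^t,\alpha^t)$ and $\tilde g_i=\delta_i(w^{t'},\alpha^{t'})$. A scalar proximal map is nondecreasing and $1$-Lipschitz, so (3) is $1$-Lipschitz in each of $x_i^\top w$ and $\alpha_i$. Therefore

$$\|g-\tilde g\|\le2\sqrt\Lambda\,A_t,\qquad\langle\|g\|^2\rangle=nS,\qquad\langle\|\tilde g\|^2\rangle\le9nS .$$

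Also $\|y^t-y^{t'}\|=O(A_t)$ and $\langle\|y^{t'}\|^2\rangle=O(KnY)$. Split

$$E_t[\delta x^\top\Xi y]=\tfrac1n\,g^\top X\Xi_t(y^t-y^{t'})+\tfrac1n(g-\tilde g)^\top X\Xi_ty^{t'}+\tfrac1n\,\tilde g^\top X\Xi_ty^{t'} .$$

The first two parts contribute $O(\tau\sqrt{\Lambda/n}\,S)$ and $O(\tau\Lambda\sqrt{KSY/n})$. In the third, $\tilde g$ and $y^{t'}$ are constant on the block and $\mathcal F_{t'}$-measurable. Summing over each block and applying Assumption 2 bounds its contribution by $O(\eta\sqrt{\Lambda KSY})$. The total is $O(\xi)(S+Y)$.

*Second loss term.* We have $E_t[\delta^2x^\top\Xi\Omega x]=\frac1n\sum_ig_i^2\,x_i^\top\Xi_t\Omega x_i$. Replacing $g$ by $\tilde g$ costs

$$O(1/n)\,\big\langle\|g-\tilde g\|(\|g\|+\|\tilde g\|)\big\rangle=O(\xi S).$$

By Assumption 2, the remainder contributes $O(\eta S)=O(\xi S)$.

Combining these bounds with $V\ge0$ gives

$$E\big[V^T+b\,(u^T)^\top v^T+\tfrac b2H^T;\,T<m\big]\le V^0-\tfrac\chi2S+C_1\xi(S+Y).$$

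By Proposition 2, the left side is at least $E[V^++\frac b2H^T;\,T<m]+c_1Y$. Absorb the error terms and let $m\to\infty$ by monotone convergence. ∎

### A.2 Proof of Lemma 2

Constants in this proof depend only on $p$ and $\tau$. Here $\Lambda=L$ and $\delta=-x^\top\hat u$. Put $S_t=\sum_{s<t}\delta_s^2$.

**Stopping.** Let $\sigma$ be the first block start $m$ at which $m=T$ or $\|u^m\|^2+\|z^m\|^2+S_m>6/q$. The event $\{t<\sigma\}$ lies in $\mathcal F_{t'}$. We have $|\delta_t|\le\|\hat u^t\|\le\|u^{t'}\|+A_t$, and steps before $t'$ are bounded by $\sqrt{S_{t'}}$. Induction within a block therefore shows that $\delta_t,\hat u^t,u^t,z^t$ are $O(1)$ for $t<\sigma$, and that $S_\sigma=O(1)$. Since $E_t\delta_t^2=\|\hat u^t\|^2/d$, it follows that

$$\sum_{t<\sigma}A_t^2\le\tau^2S_\sigma=O(1),\qquad E\sum_{t<\sigma}\|\hat u^t\|^2=O(d),\qquad E\sum_{t<\sigma}\|u^{t'}\|^2=O(d).\tag{14}$$

**Two conservation laws.** Consider the four sequences

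$$\delta x^\top(u-\hat u),\qquad\delta x^\top\Xi u,\qquad\delta x^\top\Xi z,\qquad\delta^2x^\top\Xi x .$$

Let $\mathcal E$ be the largest absolute value of their sums over $t<m$, among all block starts $m\le\sigma$. Since $\delta x^\top u=-\delta^2+\delta x^\top(u-\hat u)$, identities (9) and (10) give, for every such $m$,

$$\|u^m\|^2=\|u^0\|^2-qS_m+O(\mathcal E),\qquad\|z^m\|^2=\|z^0\|^2+pqS_m+O(\mathcal E).\tag{15}$$

**The error term.** We claim that $E\,\mathcal E=O(L^{-1/2}+\xi)$. By Cauchy–Schwarz and (14), the expected sum of absolute values of the first sequence is $O(d^{-1/2})$.

Let $\phi_t$ be one of the other three sequences, and let $y^t$ be $u^t$, $z^t$ or $\hat u^t$, respectively. Then

$$E_t\phi_t=(\hat u^t)^\top\mathcal N(\Xi_t)\,y^t .$$

Here $\mathcal N(\Xi)=-\Xi/d$ in the first two cases, and $\mathcal N(\Xi)=\frac1n\sum_i(x_i^\top\Xi x_i)\,x_ix_i^\top$ in the third. In all cases $\mathcal N$ is linear and $\|\mathcal N(\Xi)\|\le\|\Xi\|/d$. We bound the partial sums in three steps.

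1. By Cauchy–Schwarz and the fourth-moment bound in (4), $E_t\phi_t^2\le\frac3n\|\hat u^t\|^2\|y^t\|^2$. By (14), the stopped martingale $\sum(\phi_t-E_t\phi_t)$ has variance $O(d/n)=O(1/L)$. Doob's inequality bounds its expected maximum absolute value by $O(L^{-1/2})$.

2. In $E_t\phi_t$, replace $\hat u^t$ and $u^t$ by $u^{t'}$, and $z^t$ by $z^{t'}$. The total change is $O(\sum_{t<\sigma}A_t/d)=O(\tau\sqrt T/d)$. This is $O(\xi)$, because $\sqrt T/d=L\sqrt{K/n}$.

3. A block starting at $m<\sigma$ now contributes $(u^m)^\top\mathcal N\big(\sum_{t=m}^{m+\tau}\Xi_t\big)y$, where $y$ is $u^m$ or $z^m$. Given $\mathcal F_m$, this has mean $O(\eta\|u^m\|/d)$ and second moment $O(\|u^m\|^2/d^2)$. By (14), the absolute means have expected sum $O(\eta\sqrt{T/d})=O(\xi)$. The centered terms form a martingale with variance $O(1/d)$, to which Doob's inequality applies.

Since $d\ge L$, the claim follows.

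**Conclusion.** We have $\|z^0\|^2\le2$, so (15) gives $\|u^\sigma\|^2+\|z^\sigma\|^2+S_\sigma\le5/q+O(\mathcal E)$. Hence $\sigma=T$ whenever $\mathcal E$ is below a small constant.

On that event, (15) and monotonicity of $S_m$ give $\|u^T\|^2\le\|u^{t'}\|^2+O(\mathcal E)$ for all $t<T$. Averaging over $t$,

$$\|u^T\|^2\le\frac1T\sum_{t<\sigma}\|u^{t'}\|^2+O(\mathcal E).$$

By (14), the first term on the right has mean $O(d/T)=O(1/(KL))$. Finally, (15) gives

$$\|z^T\|^2-\|z^0\|^2-p\|u^0\|^2=-p\|u^T\|^2+O(\mathcal E).$$

Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 3

Take $\nu=9/2$ and $b=3$, so that $\beta=3/K$. Then

$$\chi=\tfrac12(1-3p)(2-3p)\ge\tfrac12(1-3p).$$

First evaluate $\Gamma_k$ with $f_k$ replaced by $f=1/q_k\le3/2$. As a form in $(v_k,\epsilon_k)$, it has positive trace at most $6$. Four times its determinant is

$$6\big(f+\tfrac92\big)-\big(3+f+\tfrac92p_k\big)^2 .$$

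This expression decreases in both $f$ and $p_k$, so it is at least $36-\frac{81}4(1+p)^2\ge15(1-3p)$. The least eigenvalue is therefore at least $\frac12(1-3p)$.

Restoring $f_k$ changes the coefficients by $O(1/K)$. If $c$ is small enough, then

$$\Gamma_k\ge\tfrac13(1-3p)(v_k^2+\epsilon_k^2)\ge\tfrac19(1-3p)(u_k^2+v_k^2).$$

Proposition 3 now gives (12) with $c_2=(1-3p)/18$.

Let $\Psi$ be the minimum of $V$ over the choice of $\alpha^*$. Only the term $\frac\beta2\|a\|^2$ depends on this choice. In each phase, apply (12) with the optimum nearest to the starting point. With $Z=\|u^T\|^2+\|v^T\|^2+H^T$, this gives

$$E\,\Psi^{(j+1)}+c_2\,E\,Z\le E\,\Psi^{(j)} .$$

Since $Z\ge G(\alpha^{(j+1)})$ and $\Psi^{(0)}=O(G_0)$, summing over $j$ proves the first claim.

Under quadratic growth,

$$\Psi^{(j+1)}=O(Z)+\tfrac\beta2\operatorname{dist}(\alpha^{(j+1)})^2=O\Big(1+\frac1{K\mu}\Big)Z .$$

Thus $E\,\Psi^{(j)}$ contracts at the stated rate. Finally, $v=Q^{-1}(u-z)$ gives $G=O(\Psi)$, which proves the second claim. ∎

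### A.4 Proof of Theorem 4

It suffices to prove (12) with $c_2>0$ depending only on $p$ and $\theta$. The argument with $\Psi$ in A.3 then applies. Take $b=2\theta/q$. For $\nu=1/(pq)$, in the limit $\beta=b/K\to0$, Proposition 2 gives

$$\Gamma_k=b\Big[v_k^2-2v_k\epsilon_k+\frac{(2-\theta)(1+p)}{4p}\,\epsilon_k^2\Big].\tag{16}$$

**(a)** The form (16) is positive definite exactly when $(2-\theta)(1+p)>4p$, that is, when $p<\frac{2-\theta}{2+\theta}$. It remains positive definite if we decrease $\nu$ slightly, which makes $\chi>0$, and take $K$ large. Proposition 3 gives (12).

**(b)** Keep $\nu=1/(pq)$, so that $\chi=0$. Since $\tau=\eta=0$, we have $\hat u=u$, and all terms containing $\Xi$ in Proposition 1 have mean zero. Define

$$F=U+H-\frac{\|z\|^2}{2q}=u^\top v+H-\frac q2\|v\|^2 .$$

By (9), (10) and the bound $\Delta H\le-\delta x^\top u-\delta^2$, the sequence $E\,F^t$ is nonincreasing. Summing (11) over $t<T=Kn$ gives

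$$E\,V^T-V^0\le-\frac\beta n\sum_{t<T}E\big[(u^t)^\top v^t+H^t\big]\le-\frac\beta n\sum_{t<T}E\,F^t\le-b\,E\,F^T .$$

By Proposition 2,

$$E\,V^++E\Big[\sum_k\Big(\Gamma_k-\frac{bq}2v_k^2\Big)+bH\Big]\le V^0,$$

where the bracket is evaluated at time $T$. Subtracting $\frac{bq}2v_k^2$ from (16) changes the coefficient of $v_k^2$ from $b$ to $b(1+p)/2$. The resulting form is positive definite exactly when $(2-\theta)(1+p)^2>8p$, and it remains so for large $K$. This proves (12). ∎
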